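# Sharp tail conditions for the asymptotic optimality of $C_p$ and $C_L$: discrete index set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mallows' $C_L$ is studied as a rule for choosing among finitely many linear estimates when the errors are i.i.d. with known finite variance. For matrices of bounded norm, and for every error distribution, we determine exactly which summability conditions on the risks of the candidates guarantee asymptotic optimality. In particular, the $4m$ moments in Li's (1987) theorem can be replaced by a fourth moment together with $P(|e_1|>x)=O(x^{-2m-2})$, and by nothing weaker. The sufficient condition extends to matrices of growing norm. For projections the fourth moment is not needed. If moreover the error density has monotone tails and the summability condition is subexponential, then $C_p$ has the guarantee whenever any selection rule has it. Under additional conditions on the candidates, the sufficiency results carry over to cross-validation and generalized cross-validation.

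*Key words and phrases.* Model selection, linear estimates, heavy tails, quadratic forms, necessary and sufficient conditions.

## 1. Introduction

We observe $\mathbf y_n=\mu_n+\mathbf e_n\in\mathbb R^n$, where $\mu_n$ is unknown. The coordinates $e_i$ of $\mathbf e_n$ are i.i.d., with mean $0$, variance $\sigma^2\in(0,\infty)$ and a law that does not change with $n$. A finite list of estimates $M_n(h)\mathbf y_n$, $h\in H_n$, is given. Their losses and risks are
$$L_n(h)=n^{-1}\|\mu_n-M_n(h)\mathbf y_n\|^2,\qquad R_n(h)=EL_n(h)>0 .$$
A sequence of means and lists will be called a *problem*. We write $m_{ii}(h)$ for the diagonal entries of $M_n(h)$, and $\lambda(\cdot)$ for the largest singular value.

**Example 1.** *Model selection.* Each $M_n(h)$ is the orthogonal projection on a linear model. The models need not be nested.

**Example 2.** *Nearest-neighbor regression.* Row $i$ of $M_n(h)$ gives the weight $\omega_{n,h}(j)$ to the $j$th nearest neighbor of the $i$th design point, for $j\le h\le n$. The first neighbor is the point itself.

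Three rules for choosing $h$ will be considered.

(i) $C_L$ [Mallows (1973)], called $C_p$ in Example 1, minimizes
$$C_n(h)=n^{-1}\|\mathbf y_n-M_n(h)\mathbf y_n\|^2+2\sigma^2n^{-1}\operatorname{tr}M_n(h).$$

(ii) Generalized cross-validation [Craven and Wahba (1979)] minimizes
$$n^{-1}\|\mathbf y_n-M_n(h)\mathbf y_n\|^2\big/\big(1-n^{-1}\operatorname{tr}M_n(h)\big)^2 .$$

(iii) Cross-validation [Stone (1974)] minimizes $\|\mathbf y_n-\tilde M_n(h)\mathbf y_n\|^2$, where the delete-one matrix $\tilde M_n(h)$ has zero diagonal.

A rule $\hat h$ is *asymptotically optimal* if
$$L_n(\hat h)\big/\min_{h\in H_n}L_n(h)\to1\quad\text{in probability.}\tag{1.1}$$
Theorem 2.1 of Li (1987) establishes (1.1) for $C_L$ when, for some positive integer $m$,
$$\limsup_n\max_h\lambda(M_n(h))<\infty,\tag{A.1}$$
$$Ee_1^{4m}<\infty,\tag{A.2}$$
$$\sum_h(nR_n(h))^{-m}\to0.\tag{A.3}$$

Other results pair a class of errors with a bound on the size of the list. For projections and normal errors, Shibata (1981) used the condition $\sum_h\delta^{nR_n(h)}\to0$ for all $\delta\in(0,1)$. Under normality, finite-sample bounds for more general estimates are given by Arlot and Bach (2009), Bellec and Zhang (2021) and Cauchois, Ali and Duchi (2022). Andrews (1991) extended Li's theorem to heteroskedastic errors. Kneip (1994) treated ordered smoothers, and Peng (2025) treats Mallows averaging of projections under a fourth moment.

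The closest work is that of Baraud (2000, 2010), on penalized selection of projections under moment conditions and exponential moment conditions. His deviation inequality for nonnegative quadratic forms has order $r^{1-k/2}$ at risk level $r$ when $k$ moments exist. The exponent $2m+2$ found below is thus already visible there for projections, as a sufficient number of moments. Sufficient conditions for particular classes of tails can also be extracted from the inequalities for quadratic forms of Giné, Latała and Zinn (2000), Götze, Sambale and Sinulis (2021) and Buterus and Sambale (2023).

Our aim is a criterion that applies to every error law and is both necessary and sufficient. Put $r_n(h)=nR_n(h)/\sigma^2$. Call $w:(0,\infty)\to(0,\infty)$ a *weight* if it is nonincreasing and tends to $0$, and consider the condition
$$\sum_{h}w(r_n(h))\to0.\tag{W}$$
We determine all pairs of an error law and a weight for which (A.1) and (W) guarantee (1.1) for $C_L$. We do the same for the narrower class of problems in which, for some constant $K$,
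$$\sum_i|m_{ii}(h)|\le K\,r_n(h)\quad\text{for all }n,h.\tag{D}$$
This class includes all lists of projections and all lists with zero diagonals. No regularity of the tail or of the weight is assumed. Necessity refers throughout to the guarantee over a class of problems; a particular list with special structure may need less.

Section 2 contains these results. Section 3 shows that, for projections and under regularity conditions, the limit found for $C_p$ binds every selection rule. Sections 4 and 5 treat the two forms of cross-validation. The main proofs are collected in Section 6.

## 2. $C_p$ and $C_L$

Let $\xi_i=e_i^2/\sigma^2$, $G(t)=P(\xi_1>t)$ and $\nu_p=E\xi_1^p$. For $p\in\{1,2\}$ with $\nu_p<\infty$, define
$$q_p(s)=s^{1-p}\sup_{t\ge s}t^pG(t),\qquad s\ge1,\tag{2.1}$$
$$\psi_p(r)=\max\Big\{2^{-r},\ \sup_{1\le s\le r}\big[\min\{q_p(s),\tfrac12\}\big]^{r/s}\Big\},\qquad r\ge1,\tag{2.2}$$
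and set $\psi_p(r)=1$ for $r<1$. Both functions are nonincreasing and tend to $0$, and $\psi_1\le\psi_2$.

Informally, $q_p(s)$ is the largest chance that a single outlier moves the criterion by $s$ for an estimate with $r_n(h)$ of order $s$. The power $r/s$ allows a displacement of size $r$ to be shared among $r/s$ outliers. The term $2^{-r}$ accounts for fluctuations of normal type.

The norm of a matrix enters through the normalized risk
$$\rho_n(h)=r_n(h)\big/\max\{1,\lambda(M_n(h))^2\}.$$

**Theorem 2.1.** *Assume either that $p=2$ and $Ee_1^4<\infty$, or that $p=1$ and (D) holds. Suppose that*
$$\sum_h\psi_p(\varepsilon\rho_n(h))\to0\quad\text{for every }\varepsilon>0.\tag{2.3}$$
*Then, in probability,*
$$\max_h|L_n(h)/R_n(h)-1|\to0,\tag{2.4}$$
$$\max_h\big|C_n(h)-n^{-1}\|\mathbf e_n\|^2-L_n(h)\big|\big/R_n(h)\to0,\tag{2.5}$$
*and $C_L$ is asymptotically optimal. For (2.4) alone, (2.3) with $p=1$ suffices without (D).*

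The next theorem shows that $\psi_p$ is the right function for every error law. Order symbols involving $w(r)$ refer to $r\to\infty$, and their constants may depend on $\varepsilon$.

**Theorem 2.2.** *Fix the error law and a weight $w$, and consider the condition*
$$\psi_p(\varepsilon r)=O(w(r))\quad\text{for every }\varepsilon>0.\tag{2.6}$$

(a) *$C_L$ is asymptotically optimal in every problem satisfying (A.1) and (W) if and only if $Ee_1^4<\infty$ and (2.6) holds with $p=2$.*

(b) *$C_L$ is asymptotically optimal in every problem satisfying (A.1), (D) and (W) if and only if (2.6) holds with $p=1$.*

*When the stated condition fails, there are $c>0$ and a problem satisfying (W) in which the ratio in (1.1) is at least $1+c$ with probability tending to $1$. Its matrices are symmetric with $\lambda\le1$. In case (b) they are orthogonal projections.*

Call $w$ *subexponential* if $r^{-1}\log(1/w(r))$ is eventually nonincreasing and tends to $0$. For such weights only a single outlier matters.

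**Corollary 2.1.** *Let $w$ be subexponential. Then (2.6) with $p=1$ is equivalent to*
$$rG(\varepsilon r)=O(w(r))\quad\text{for every }\varepsilon>0.\tag{2.7}$$
*The same is true for $p=2$ if $Ee_1^4<\infty$ and $rw(r)$ is eventually nonincreasing.*

**Corollary 2.2.** (i) *Let $m>0$ be real. Conditions (A.1) and (A.3) guarantee the asymptotic optimality of $C_L$ if and only if*
$$Ee_1^4<\infty\quad\text{and}\quad P(|e_1|>x)=O(x^{-2m-2}).\tag{2.8}$$
*Among problems satisfying (D), the second requirement alone is necessary and sufficient.*

(ii) *Let $0<\alpha<1$. Conditions (A.1) and $\sum_h\exp(-r_n(h)^\alpha)\to0$ guarantee it if and only if $x^{-2\alpha}\log P(|e_1|>x)\to-\infty$.*

(iii) *If $E\exp(ce_1^2)<\infty$ for some $c>0$, it suffices that $\sum_h\exp(-\varepsilon\rho_n(h))\to0$ for every $\varepsilon>0$.*

Part (i) contains Li's theorem. It shows that (A.2) is exactly right for $m=1$ and too strong for every $m>1$. For Student errors with eight degrees of freedom, (A.2) allows only $m=1$, while the true limit is $m=3$. Part (iii) recovers a condition of Shibata's type for general linear estimates.

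**Remark 2.1.** Some dependence on the norm is unavoidable in (2.3). Let $e_i=\pm1$ and $n=r+3$, and let $\mu_n$ equal $\sqrt r$ in the third coordinate and $0$ elsewhere. Take $M_n(1)=r\,vv'$ with $v=(1,-1,0,\dots,0)'/\sqrt2$, and let $M_n(2)$ project on the last $r$ coordinates. Both values of $r_n(h)$ tend to infinity. On the event $e_1=e_2$ we have $nL_n(1)=r$, $nL_n(2)=2r$ and $nC_n(1)-nC_n(2)=r$. So $C_L$ doubles the loss with probability at least $1/2$.

**Remark 2.2.** Under (D), Theorem 2.1 remains true if $\sigma^2$ in $C_n$ is replaced by any consistent estimate, since $|\operatorname{tr}M_n(h)|\le Kr_n(h)$. For $p=2$ an estimate with error $O_P(n^{-1/2})$ will do, since $|\operatorname{tr}M_n(h)|\le(nr_n(h))^{1/2}$ and (2.3) forces $\min_hr_n(h)\to\infty$.

### 2.1. Model selection

For a projection of rank $d$ we have $\rho_n(h)=r_n(h)\ge d$, and (D) holds with $K=1$. Dominated convergence in (2.3) gives the following.

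**Corollary 2.3.** *In Example 1, suppose that each list has at most $N_d$ models of dimension $d$, where $\sum_{d\ge0}N_d\psi_1(\varepsilon d)<\infty$ for every $\varepsilon>0$. If $\min_hnR_n(h)\to\infty$, then $C_p$ is asymptotically optimal.*

With double exponential errors, for instance, one may take $N_d=\exp(d^\alpha)$ for any $\alpha<1/2$.

### 2.2. Nearest-neighbor regression

In Example 2, assume (A.1) and $\min_hnR_n(h)\ge cn^\beta$ with $c>0$ and $0<\beta\le1$. There are at most $n$ candidates, so (A.3) holds for every real $m>1/\beta$. By Corollary 2.2, $C_L$ is asymptotically optimal if $E|e_1|^k<\infty$ for some $k>2+2/\beta$. For $\beta=1/5$ any $k>12$ suffices, whereas Corollary 2.3 of Li (1987) asks for $24$ moments.

## 3. Other selection rules

One might suspect that the failures in Theorem 2.2 reflect the sensitivity of least squares to outliers, and that a robust criterion would avoid them. For the laws in the next theorem this is not so. A *selection rule* is any measurable, possibly randomized, map from $\mathbf y_n$ to $H_n$. It may use the list, the weight and the error law.

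**Theorem 3.1.** *Suppose that $e_1$ has a density that is monotone on $(-\infty,-x_0]$ and on $[x_0,\infty)$ for some $x_0$. Let $w$ be a weight for which (2.7) fails. Then there are $c>0$ and a sequence of lists of coordinate projections with the following property. For every selection rule there are means $\mu_n$ such that (W) holds and*
$$P\{L_n(\hat h)\ge(1+c)\min_hL_n(h)\}\to1 .$$

Combine this with Theorem 2.2(b) and Corollary 2.1. For such a law and a subexponential weight, either $C_p$ is asymptotically optimal in all projection problems satisfying (W), or no rule is.

## 4. Generalized cross-validation

Assume $\operatorname{tr}M_n(h)\ne n$. Put $\tau_n(h)=(\operatorname{tr}M_n(h))^2/(n\operatorname{tr}M_n(h)'M_n(h))$, with $0/0=0$. Suprema over empty sets are $0$. We use three conditions:
$$\min_hR_n(h)\to0,\tag{4.1}$$
$$\tau_n(h)\le\gamma<1\quad\text{for all }n,h,\tag{4.2}$$
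$$\sup\{\tau_n(h):R_n(h)\le\delta_n\}\to0\quad\text{whenever }\delta_n\to0.\tag{4.3}$$

**Theorem 4.1.** *Under the assumptions of Theorem 2.1 and (4.1)–(4.3), generalized cross-validation is asymptotically optimal.*

Conditions (4.1)–(4.3) correspond to (A.4), (A.7) and (A.5) in Theorem 3.2 of Li (1987). His condition (A.6) is not needed.

## 5. Cross-validation

As Li observed, cross-validation is $C_L$ applied to the delete-one matrices. These satisfy (D) trivially, so no fourth moment is required. Let $\tilde R_n(h)$ and $\tilde\rho_n(h)$ be their risks and normalized risks.

**Theorem 5.1.** *Assume (4.1), and that (2.3) holds with $p=1$ for both $\rho_n$ and $\tilde\rho_n$. Assume also that, whenever $\delta_n\to0$,*
$$\sup\big\{|\tilde R_n(h)/R_n(h)-1|:\ \min(R_n(h),\tilde R_n(h))\le\delta_n\big\}\to0.\tag{5.1}$$
*Then cross-validation is asymptotically optimal.*

Condition (5.1) is Li's (A.10), written in uniform form.

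## 6. Proofs

Take $\sigma=1$ and write $\mathbf e=\mathbf e_n$. We use three known inequalities.

**(T)** [Talagrand (1996), Massart (2000).] Let $Y_i$ be independent centered random vectors in a Euclidean space. Suppose that $\|Y_i\|\le U$ and that $\sum_iE\langle a,Y_i\rangle^2\le1$ for all unit vectors $a$. Then $Z=\|\sum_iY_i\|$ satisfies
$$P\{Z>C(EZ+\sqrt u+Uu)\}\le\exp(-u),\qquad u>0,$$
with a universal $C$.

**(DM)** [de la Peña and Montgomery-Smith (1995).] Let $B$ have zero diagonal and let $\tilde{\mathbf e}$ be an independent copy of $\mathbf e$. Then, with a universal $C_1$,
$$P\{|\mathbf e'B\mathbf e|\ge t\}\le C_1P\{C_1|\tilde{\mathbf e}'B\mathbf e|\ge t\},\qquad t>0 .$$

**(E)** [Esseen (1968).] If $W$ has characteristic function $\varphi$, then $P(|W|\le x)\le Cx\int_{-1/x}^{1/x}|\varphi(t)|\,dt$, with a universal $C$.

Two facts follow directly from the definitions. Fix $p$ and $S\ge1$, and put
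$$u=-\log\psi_p(S),\qquad\kappa=u/S .$$
Since $2^{-S}\le\psi_p(S)\le1/2$, we have $0<\kappa\le\log2$. Markov's inequality gives $q_p\le\nu_p$, hence $q_p\le2\nu_p\min\{q_p,1/2\}$. By (2.2) and (2.1), respectively,
$$q_p(s)\le2\nu_p\exp(-\kappa s),\qquad1\le s\le S,\tag{6.1}$$
$$P(a\xi_1>s)\le a^pq_p(s)/s,\qquad0\le a\le1,\ s\ge1.\tag{6.2}$$

The first lemma is the main step. It separates large from small errors in the manner of Fuk and Nagaev (1971), but with three ranges. The smallest range is handled by Gaussian linearization, as in Hsu, Kakade and Zhang (2012), after a comparison with sparse normal variables.

**Lemma 6.1.** *There is a universal $C_0$ with the following property. If $B$ has $n$ columns, $\lambda(B)\le1$, $V=\operatorname{tr}B'B$ and $S\ge1$, then*
$$P\{\|B\mathbf e\|>C_0(\sqrt V+\sqrt S)\}\le10(1+V/S)^2\psi_1(S).$$

**Proof.** Use $u$ and $\kappa$ with $p=1$. Let $b_i$ be the columns of $B$, which we may assume nonzero. Put $v_i=\|b_i\|^2\le1$, so that $\sum v_i=V$, and let
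$$t_i=\max\{S,\ S/(u^2v_i)\}.$$
Write $e_i=x_i^{(1)}+x_i^{(2)}+x_i^{(3)}$, where the three terms are $e_i$ times the indicators of $\{\xi_i\le S\}$, $\{S<\xi_i\le t_i\}$ and $\{\xi_i>t_i\}$. Put $z_i^{(k)}=x_i^{(k)}-Ex_i^{(k)}$. Then $\mathbf e=z^{(1)}+z^{(2)}+z^{(3)}$.

*Large errors.* By (2.1) and (6.1),
$$\Gamma:=\sum_iG(t_i)\le q_1(S)\sum_it_i^{-1}\le2u^2\exp(-u)V/S .$$
Two or more of the $x_i^{(3)}$ are nonzero with probability at most $\Gamma^2/2\le10(V/S)^2\exp(-u)$, because $u^4\exp(-u)\le5$. By (6.2), $v_i\xi_i>S$ for some $i$ with probability at most $2(V/S)\exp(-u)$. Outside these two events, $\|Bx^{(3)}\|\le\sqrt S$.

The Cauchy–Schwarz inequality gives $(Ex_i^{(3)})^2\le G(t_i)$, so $\|BEx^{(3)}\|^2\le\Gamma\le2V$. Hence $\|Bz^{(3)}\|\le\sqrt S+\sqrt{2V}$ outside the two events.

*Intermediate errors.* If $x_i^{(2)}\ne0$, then $v_i\xi_i\le S/u^2$. The vectors $Y_i=z_i^{(2)}b_i$ are therefore bounded in norm by $2\sqrt S/u$. Also $E\|\sum Y_i\|\le\sqrt V$, and $\sum E\langle a,Y_i\rangle^2\le\|B'a\|^2\le1$ for unit $a$. Since $u\le S$, inequality (T) gives $\|Bz^{(2)}\|\le C(\sqrt V+3\sqrt S)$ with probability at least $1-\exp(-u)$.

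*Small errors.* Write $x=x_1^{(1)}$ and $z=z_1^{(1)}$. We first bound $E[(x^2+1)\exp(\kappa x^2/2)]$. The event $x^2\le1/\kappa$ contributes at most $2\exp(1/2)$. For $j\ge1$, the event $j/\kappa<x^2\le(j+1)/\kappa$ is empty unless $j/\kappa<S$. In that case its probability is at most $2\kappa\exp(-j)/j$ by (6.1), and on it $x^2+1\le4j/\kappa$. It therefore contributes at most $8\exp((1-j)/2)$.

These contributions are summable, and $z^2\le2x^2+2$. So there is a universal $A\ge2$ such that
$$E[z^2\exp(\kappa z^2/4)]\le A .$$
For real $t$ we have $|tz|\le t^2/\kappa+\kappa z^2/4$. Since $Ez=0$, it follows that
$$E\exp(tz)\le1+\tfrac12At^2\exp(t^2/\kappa)\le1-\kappa+\kappa\exp(At^2/\kappa).\tag{6.3}$$
The last step uses $\exp(y)-1\ge y\exp(y/2)$ with $y=At^2/\kappa$.

Let $g$ be a standard normal vector and let $\beta_i$ be Bernoulli variables with mean $\kappa$, all independent of each other and of $\mathbf e$. Put $\Sigma=\sum\beta_ib_ib_i'$ and $\theta=\kappa/(4A)$. By (6.3),
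$$E\exp\big(\tfrac\theta2\|Bz^{(1)}\|^2\big)=E\prod_i\exp\big(\sqrt\theta\,\langle g,b_i\rangle z_i^{(1)}\big)\le E\exp(g'\Sigma g/4).$$
Because $0\preceq\Sigma\preceq BB'\preceq I$, the right side equals
$$E\det(I-\Sigma/2)^{-1/2}\le E\exp\Big(\tfrac12\sum_i\beta_iv_i\Big)\le\exp(\kappa V).$$
Markov's inequality now yields $P\{\|Bz^{(1)}\|^2>8A(V+S)\}\le\exp(-\kappa S)=\exp(-u)$.

Adding the three bounds proves the lemma. □

**Lemma 6.2.** *Let $\nu_p<\infty$ and $0<\eta<1$. There are $\delta,C>0$, depending only on $\eta$, $p$ and the error law, with the following property. Let $\rho>0$ and $\|v\|^2\le\rho$, and let the square matrix $B=(b_{ij})$ satisfy*
$$\lambda(B)\le1,\qquad\operatorname{tr}B'B\le\rho,\qquad\sum_i|b_{ii}|^p\le\rho .$$
*Then*
$$P\{|v'\mathbf e|>\eta\rho\}+P\{|\mathbf e'B\mathbf e-\operatorname{tr}B|>\eta\rho\}\le C\psi_p(\delta\rho).$$

**Proof.** Choose $\delta\le1/4$ so small that
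$$2C_0\sqrt\delta\le\eta,\qquad4C_1C_0^2\sqrt\delta<\eta/2,\qquad\delta\le\eta^2/(320\nu_p).$$
Put $S=\delta\rho$. Choose $S_0\ge1$ with $E[\xi_1^p;\xi_1>S_0]\le\eta/4$. If $S<S_0$, then $\psi_p(S)\ge2^{-S_0}$ and the claim holds with a large $C$. Assume therefore that $S\ge S_0$. Symmetrizing $B$ preserves the hypotheses, so we also assume $B=B'$.

*The linear form.* Lemma 6.1, applied to the single row $v'/\|v\|$, shows that for every vector $v$
$$P\{|v'\mathbf e|>2C_0\|v\|\sqrt S\}\le40\psi_1(S).\tag{6.4}$$
This bounds the first probability.

*The off-diagonal part.* Let $B_0$ be $B$ with its diagonal set to zero. Then $\lambda(B_0)\le2$. Lemma 6.1 for $B_0/2$ gives $\|B_0\mathbf e\|\le2C_0\sqrt\rho$, except with probability $10(1+1/\delta)^2\psi_1(S)$. Apply (6.4) to $\tilde{\mathbf e}$, conditionally on $\mathbf e$, with $v=B_0\mathbf e$. We obtain
$$P\{|\tilde{\mathbf e}'B_0\mathbf e|>4C_0^2\sqrt\delta\,\rho\}\le C\psi_1(S).$$
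By (DM), $P\{|\mathbf e'B_0\mathbf e|>\eta\rho/2\}\le C\psi_1(S)$.

*The diagonal part.* Use $\kappa$ for the given $p$. Put $a_i=|b_{ii}|\le1$ and $Y_i=b_{ii}\xi_i1\{a_i\xi_i\le S\}$. By (6.2) and (6.1),
$$P\{Y_i\ne b_{ii}\xi_i\text{ for some }i\}\le\rho\,q_p(S)/S\le2\nu_p\psi_p(S)/\delta .$$
The truncation changes the mean by at most
$$\sum_ia_iE[\xi_1;a_i\xi_1>S]\le\sum_ia_i^pE[\xi_1^p;\xi_1>S]\le\eta\rho/4 .$$
For $|\theta|\le\kappa/2$,
$$\log E\exp(\theta(Y_i-EY_i))\le E\big[\exp|\theta Y_i|-1-|\theta Y_i|\big]\le\theta^2\int_0^Sx\exp(\kappa x/2)P(a_i\xi_1>x)\,dx .$$
The integral over $[0,1]$ is at most $\sqrt2\,\nu_pa_i^p$. By (6.2) and (6.1), the integral over $[1,S]$ is at most $4\nu_pa_i^p/\kappa$. The logarithms therefore sum to at most $5\nu_p\theta^2\rho/\kappa$. Taking $\theta=\pm\eta\kappa/(40\nu_p)$ gives
$$P\Big\{\Big|\sum_i(Y_i-EY_i)\Big|>\eta\rho/4\Big\}\le2\exp\Big(-\frac{\eta^2\kappa\rho}{320\nu_p}\Big)\le2\exp(-\kappa S)=2\psi_p(S).$$
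Since $\psi_1\le\psi_p$, the proof is complete. □

**Proof of Theorem 2.1.** Fix $h$ and suppress it. Put $b=(I-M)\mu_n$, so that $r_n=\|b\|^2+\operatorname{tr}M'M$. Then
$$nL_n-r_n=-2(M'b)'\mathbf e+(\mathbf e'M'M\mathbf e-\operatorname{tr}M'M),\tag{6.5}$$
$$nC_n-\|\mathbf e\|^2-nL_n=2b'\mathbf e-2(\mathbf e'M\mathbf e-\operatorname{tr}M).\tag{6.6}$$
Let $\Lambda=\max\{1,\lambda(M)\}$. The vectors $b/\Lambda^2$ and $M'b/\Lambda^2$ have squared length at most $\rho_n$. The matrices $M/\Lambda^2$ and $M'M/\Lambda^2$ have norm at most $1$, and their squared entries sum to at most $\rho_n$.

The diagonal of $M'M/\Lambda^2$ is nonnegative and sums to at most $\rho_n$. Hence Lemma 6.2 with $p=1$ applies to both terms of (6.5). For (6.6) with $p=2$, the condition on the diagonal is automatic. With $p=1$ it follows from (D), if we take $K\ge1$ and use the lemma with $K\rho_n$ and $\eta/K$.

Thus each of the four forms exceeds $\eta r_n$ in absolute value with probability at most $C\psi_p(\delta\rho_n)$. Here $C$ and $\delta$ do not depend on $n$ or $h$. Summing over $h$ and using (2.3) proves (2.4) and (2.5). Together they give $C_n(h)-n^{-1}\|\mathbf e\|^2=L_n(h)(1+o_P(1))$ uniformly in $h$, and (1.1) follows. □

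**Proof of Theorem 2.2.** Under (W) we have $\min_hr_n(h)\to\infty$. Under (A.1), $\rho_n(h)\ge c\,r_n(h)$ for some $c>0$ and all large $n$. So (2.6) implies (2.3), and sufficiency follows from Theorem 2.1.

For necessity it is enough to construct examples of sizes $n_j$, $j=1,2,\dots$. Indeed, appending coordinates with mean zero, on which all matrices vanish, changes neither $nL_n$, $nR_n$ nor the differences of $nC_n$. We may thus make $n_j$ increasing and use example $j$ for $n_j\le n<n_{j+1}$. The subscript $j$ is omitted below, and limits are as $j\to\infty$.

In each example the first coordinate has mean $\sqrt r$, where $r\to\infty$, and all other means are $0$. Candidate $0$ is the zero matrix. There are $N$ further candidates, whose first row and column vanish. Consequently $r_n(h)\ge r$, $\min_hnL_n(h)=nL_n(0)=r$, and
$$nL_n(h)=r+\|M\mathbf e\|^2,\qquad\Delta_h:=nC_n(h)-nC_n(0)=\|M\mathbf e\|^2-2\mathbf e'M\mathbf e+2\operatorname{tr}M .$$
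Given numbers $\pi$ with $\pi/w(r)\to\infty$, we shall take $N=\lceil(\pi w(r))^{-1/2}\rceil$. Then
$$(N+1)w(r)\to0,\qquad N\pi\to\infty,\tag{6.7}$$
and in particular (W) holds.

*Case 1: $\nu_2=\infty$, in part (a).* Let $r=j$ and $N=2$, so that (W) holds. On a block of $d$ coordinates take $M=\pm aI$, with $a=\sqrt{r/d}$. If $T$ is the sum of the $\xi_i$ over the block, then
$$\Delta_\pm=a^2T\mp2\sqrt r\,W_d,\qquad W_d=(T-d)/\sqrt d .$$
Let $d\to\infty$ with $r$ fixed. Then $a^2T\to r$ in probability. The characteristic function of $W_d$ has squared modulus
$$\big\{1-E\big[1-\cos\big(t(\xi_1-\xi_2)/\sqrt d\big)\big]\big\}^d .$$
By Fatou's lemma and $\nu_2=\infty$, this tends to $0$ for $t\ne0$. By (E), $|W_d|\to\infty$ in probability. So for large $d$, with probability at least $1-1/j$, a nonzero candidate is selected and has $nL_n\ge3r/2$.

*Case 2: $\exp(-\varepsilon r)/w(r)$ is unbounded as $r\to\infty$, for some $\varepsilon>0$.* Choose $r\to\infty$ so that $\pi=\exp(-\varepsilon r)$ satisfies $\pi/w(r)\to\infty$. Take $N$ disjoint blocks of size $d$, and let candidate $h$ project on the indicator vector of block $h$. Let $Z_h$ be the sum of the errors in that block, divided by $\sqrt d$. Then $\Delta_h=2-Z_h^2$ and $nL_n(h)=r+Z_h^2$.

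For large $r$ we have $P(\chi_1^2>\varepsilon r)>\pi$. By the central limit theorem, $d$ can be chosen so that $P(Z_h^2>\varepsilon r)\ge\pi$. By (6.7), with probability tending to $1$ the selected candidate has $nL_n\ge(1+\varepsilon)r$.

*Case 3: $\nu_p<\infty$ and Case 2 does not occur, but (2.6) fails for some $\varepsilon$.* There are $r\to\infty$ and $s\in[1,\varepsilon r]$ such that
$$[\min\{q_p(s),\tfrac12\}]^{\varepsilon r/s}\big/w(r)\to\infty .$$
Necessarily $s\to\infty$, since otherwise Case 2 would occur. Hence $q_p(s)\to0$. Choose $t\ge s$ so that $Q=s^{1-p}t^pG(t)$ satisfies $Q^{\varepsilon r/s}\ge\frac12q_p(s)^{\varepsilon r/s}$.

If $p=1$, replace $s$ by $t$ and $r$ by $\max\{r,t/\varepsilon\}$. This leaves $Q$ unchanged and increases neither $\varepsilon r/s$ nor $w(r)$. For both values of $p$ we now have, with $a=s/t\le1$,
$$Q=sG(t)/a^2\to0,\qquad s\le\varepsilon r,\qquad\pi:=Q^{\varepsilon r/s},\qquad\pi/w(r)\to\infty,$$
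and $a=1$ when $p=1$.

Let $d=\lceil s/(8a^2)\rceil$, so that $s/8\le a^2d\le s/4$ for large $j$. Call a set of $d$ coordinates a *cell*, and call the cell *bad* if $a\sum(\xi_i-1)>a^2d$ over it. For $i$ in the cell, consider the event
$$\xi_i>t,\qquad\xi_l\le t\ \ (l\ne i),\qquad a\sum_{l\ne i}(\xi_l-1)\ge-s/2 .$$
These $d$ events are disjoint. Each makes the cell bad, because $s-1-s/2\ge s/4$ for $s\ge4$.

The second requirement fails with probability at most $dG(t)\le Q/4$. The third always holds when $p=1$, since then $d\le s/4$. When $p=2$ it fails with probability at most $\nu_2/s$, by Chebyshev's inequality. For large $j$, therefore,
$$P(\text{a given cell is bad})\ge dG(t)/2\ge Q/16 .$$

Let $k=\max\{1,\lfloor\varepsilon r/(2s)\rfloor\}$, so that $ks\ge\varepsilon r/4$. Take $N$ disjoint blocks of $k$ cells each. All cells of a given block are bad with probability at least $(Q/16)^k$. If $k=1$, this is at least $\pi/16$. If $k\ge2$ and $Q\le1/16$, it is at least $Q^{2k}\ge\pi$. By (6.7), with probability tending to $1$ some block has only bad cells.

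Let candidate $h$ be $a$ times the coordinate projection on block $h$. If $T_h$ is the sum of the $\xi_i$ over that block, then
$$\Delta_h=a^2kd-(2-a)a(T_h-kd),\qquad nL_n(h)=r+a^2T_h .$$
A block with only bad cells has $\Delta_h<0$, and then the selected candidate also has $\Delta_{\hat h}<0$. This forces $T_{\hat h}>kd$, whence
$$nL_n(\hat h)\ge r+ks/8\ge(1+\varepsilon/32)r .$$

Part (b) uses only Case 2 and Case 3 with $a=1$. There all the matrices are orthogonal projections, so (D) holds. □

**Proof of Corollary 2.1.** We first show that, for subexponential $w$ and $\nu_p<\infty$, (2.6) is equivalent to
$$q_p(\varepsilon r)=O(w(r))\quad\text{for every }\varepsilon>0.\tag{6.8}$$
That (2.6) implies (6.8) follows from (6.1) with $s=S$.

Conversely, assume (6.8), fix $\varepsilon$ and put $g=-\log w$. Choose $s_0$ so large that $q_p(s)\le w(2s/\varepsilon)^{1/2}$ for $s\ge s_0$, and that $g(x)/x$ is nonincreasing for $x\ge2s_0/\varepsilon$. Consider the terms that define $\psi_p(\varepsilon r)$.

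- The term $2^{-\varepsilon r}$ and the terms with $s\le s_0$ are at most $2^{-\varepsilon r/s_0}=O(w(r))$.
- The terms with $s\ge\varepsilon r/2$ are at most $q_p(\varepsilon r/2)=O(w(r))$.
- For the remaining terms put $x=2s/\varepsilon\le r$. They are at most $\exp(-rg(x)/x)\le w(r)$.

This proves (2.6).

Next, (6.8) implies (2.7), because $q_p(s)\ge sG(s)$. Conversely, (2.7) gives $tG(t)\le Cw(t/\varepsilon)$ for large $t$. Insert this in (2.1) with $s=\varepsilon r$. For $p=1$, (6.8) follows from the monotonicity of $w$. For $p=2$ it follows from that of $rw(r)$. □

**Proof of Corollary 2.2.** The weights $r^{-m}$ and $\exp(-r^\alpha)$ are subexponential, and for them (2.7) is equivalent to the tail conditions in (i) and (ii). Theorem 2.2 and Corollary 2.1 then give (i) and (ii), except for the first assertion of (i) when $m<1$. In that case a finite fourth moment gives $q_2(s)\le\nu_2/s$, which implies both (6.8) and the tail condition in (2.8).

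In (iii), $\min\{q_2(s),1/2\}\le\exp(-c's)$ for some $c'\in(0,\log2]$ and all $s\ge1$. Hence $\psi_2(r)\le\exp(-c'r)$ for $r\ge1$, and Theorem 2.1 applies. □

**Proof of Theorem 3.1.** Let (2.7) fail for $\varepsilon$. If $x^2P(x<|e_1|\le2x)$ were $O(w(x^2/\varepsilon))$, summing over $x,2x,4x,\dots$ would give (2.7) for this $\varepsilon$. So, after a change of sign if necessary, there is a sequence $x\to\infty$ along which
$$\zeta=P(x<e_1\le2x),\qquad r=x^2/\varepsilon,\qquad d=\lfloor x^2/32\rfloor,\qquad\pi=d\zeta$$
satisfy $\pi/w(r)\to\infty$. Also $\pi\to0$, since the variance is finite. For large $x$, monotonicity shows that the density $f$ of $e_1$ is at least $\zeta/x$ on $[x/8,x]$.

Choose $N$ as in (6.7). Take one coordinate with mean $\sqrt r$, followed by $N$ disjoint blocks of size $d$, and let candidate $h$ be the coordinate projection on block $h$. Extra coordinates, appended as before, serve only as randomization for the rule.

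Draw an index $I$ uniformly from the $Nd$ block coordinates and, independently, $U$ uniformly from $[x/4,x/2]$. Give coordinate $I$ the mean $U$, and give the other block coordinates the mean $0$. Every mean so obtained has $r_n(h)\ge r$ for all $h$, so (W) holds.

Let $J$ be the block containing $I$. By the law of large numbers, $nL_n(J)\le r+3x^2/64$ with probability tending to $1$. For $h\ne J$ we have $nL_n(h)\ge r+x^2/16$. The ratio of these two bounds is $1+c$, with $c=\varepsilon/(64+3\varepsilon)$.

It remains to show that $P(\hat h=J)\to0$ uniformly over all rules. The density $f_1$ of $U+e_1$ is at most $4/x$. Put $\ell=f_1/f$ on $[x/8,x]$ and $\ell=0$ elsewhere. Then $\ell\le4/\zeta$ and $E\ell(e_1)\le1$. Let $T_h$ be the sum of $\ell(y_i)$ over block $h$. The term $i=I$ contributes at most $4/\zeta$ to $T_J$, so Markov's inequality for the other terms gives
$$P(T_J>5/\zeta)\le d\zeta\to0 .$$
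Also $P(y_I\notin[x/8,x])\le P(|e_1|>x/8)\to0$.

Let $E_0$ denote expectation when all block means vanish. A change of measure in coordinate $I$ gives
$$P\{\hat h=J,\ y_I\in[x/8,x],\ T_J\le5/\zeta\}=\frac1{Nd}\sum_hE_0\big[T_h;\ \hat h=h,\ T_h\le5/\zeta\big]\le\frac5{N\pi}\to0 .$$
Thus the probability of a loss ratio of at least $1+c$, averaged over $(I,U)$, tends to $1$. For each $n$, some fixed value of $(I,U)$ attains at least this average. □

**Proof of Theorem 4.1.** Write $r=r_n(h)$, $a=n^{-1}\operatorname{tr}M_n(h)$ and $D=\|\mathbf e\|^2-n$. Let $F(h)$ be $n$ times the criterion, minus $\|\mathbf e\|^2$. By (2.4) and (2.5), uniformly in $h$,
$$(1-a)^2F(h)=r(1+o_P(1))-na^2+D(2a-a^2).$$
We have $na^2\le\tau_n(h)r\le r$ and $D=o_P(n)$, so $Da^2=o_P(r)$. If $p=1$, then $|a|\le Kr/n$, so $Da=o_P(r)$. If $p=2$, then $D=O_P(\sqrt n)$, so $Da=O_P(\sqrt r)=o_P(r)$. Hence, uniformly in $h$,
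$$F(h)=r\,\frac{1-\theta_h+o_P(1)}{(1-a)^2},\qquad0\le\theta_h\le\tau_n(h),\quad|a|\le R_n(h)^{1/2}.\tag{6.9}$$

Let $h^*$ minimize $R_n$. By (4.1) and (4.3), $F(h^*)=r_n(h^*)(1+o_P(1))$. Since $F(\hat h)\le F(h^*)$, (4.2) and (6.9) give
$$(1-\gamma+o_P(1))\,\frac{R_n(\hat h)}{(1+R_n(\hat h)^{1/2})^2}\le R_n(h^*)(1+o_P(1)).$$
Therefore $R_n(\hat h)\to0$ in probability. By (4.3) and (6.9), $F(\hat h)=r_n(\hat h)(1+o_P(1))$. It follows that $R_n(\hat h)/R_n(h^*)\to1$ in probability, and (2.4) completes the proof. □

**Proof of Theorem 5.1.** Apply Theorem 2.1 with $p=1$ to the delete-one matrices. It shows that the cross-validation criterion equals $\|\mathbf e\|^2+n\tilde R_n(h)(1+o_P(1))$, uniformly in $h$. Let $h^*$ minimize $R_n$. By (4.1) and (5.1),
$$\tilde R_n(\hat h)\le\tilde R_n(h^*)(1+o_P(1))=R_n(h^*)(1+o_P(1)),$$
which tends to $0$ in probability. A second use of (5.1) gives $R_n(\hat h)/R_n(h^*)\to1$ in probability. The last assertion of Theorem 2.1 supplies (2.4) for the original matrices, and (1.1) follows. □
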